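\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The threshold for identifying interacting pairs of sites in partially observed Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the interacting pairs inside a finite set $F$ can be identified from independent realizations of an Ising model on a countable set, observed only on $F$. Let $\delta_i$ be the total strength of the interactions between $i$ and the unobserved sites. With no restriction on the temperature, we prove that an interaction between $i$ and $j$ can be identified, uniformly over models, if and only if its strength exceeds $2\artanh(\tanh\delta_i\tanh\delta_j)$. At distance $\epsilon$ above this threshold, a polynomial time procedure finds all pairs from $O(\epsilon^{-2}\log|F|)$ realizations, which is the optimal order. Under Dobrushin's condition with constant $r$, the same procedure works down to $(2+o(1))\tau_i\tau_j/(1-r)$ as the Euclidean norms $\tau_i,\tau_j$ of the unobserved interactions tend to zero. This constant is also optimal.
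\end{abstract}

\section{Introduction}

This article concerns an Ising model on a countable set of sites, of which only a finite subset $F$ is recorded. From $n$ independent records we wish to decide which pairs of sites of $F$ interact. Our main result bounds the probability of a wrong decision. It holds at every temperature and covers the whole range of interaction strengths in which identification can be guaranteed.

Partial observation is the rule in applications such as multi-neuron recordings \citep{Schneidman06}. It creates an obstacle that more data cannot remove, since two sites with a common unobserved neighbor look as if they interacted. \citet{GOT} treated the problem under Dobrushin's condition $r=\sup_k\sum_l|J(k,l)|<1$, where $J$ is the potential. They attach a finite set $F_k$ to each site $k$ and observe $F=F_i$. For an estimator of the neighborhood of $i$ with threshold $\epsilon_0$, they bound the probability of misidentification by
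\begin{equation}\label{eq:GOT}
4\exp\left(-\frac{n\epsilon_0^2}{8v+\frac43\epsilon_0}+2|F|\right)
+\frac{n|F|}{1-r}\,\sup_k\sum_{l\notin F_k}|J(k,l)|,
\end{equation}
where $v$ is a variance factor. The first term requires $n$ to be at least proportional to $|F|$. The second is at least $n|F|\delta_i$, where $\delta_i=\sum_{l\notin F}|J(i,l)|$. Thus the bound is lost for large $n$ as soon as $i$ has one unobserved neighbor.

We drop Dobrushin's condition and replace (\ref{eq:GOT}) by the single term
\[
4|F|\exp(-n\epsilon^2/C),
\]
where $C$ depends only on the total interaction and field at the observed sites. We require only that the nonzero interactions $|J(i,j)|$, $j\in F$, exceed
\begin{equation}\label{eq:threshold}
2\artanh(\tanh\delta_i\tanh\delta_j)
\end{equation}
by $2\epsilon$. At or below (\ref{eq:threshold}), no procedure succeeds for all models, whatever the sample size. When Dobrushin's condition does hold, the sums $\delta_i$ can be replaced by Euclidean norms, again with an asymptotically exact constant. Identification is then possible even if most of the interaction of every site comes from outside $F$, provided that it is spread over many weak bonds.

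The estimator works as follows. For a pair $i,j$ we compare a weighted count of the records in which the two spins agree with a weighted count of those in which they disagree. The weights are meant to cancel the fields produced by the other sites. They come from two forecasts of these fields, one for each count, which are learned in one pass over the sample. Each forecast uses the other one as an explanatory variable. This feedback is what yields the exact threshold when $\delta_i$ and $\delta_j$ are unequal and unknown.

Two ingredients enter the proof. Theorem \ref{teo:sample} reduces the error of the estimator to an inequality for the hyperbolic cosine under the law of the model with $i$ and $j$ removed. Theorem \ref{teo:hidden} proves this inequality with sharp constants. We never compare the model with a truncated one, which is why uniqueness of the Gibbs measure is not needed. No metric on the sites and no bound on the number of neighbors is used.

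We end with the related literature. For fully observed models, a sample of size logarithmic in $|F|$ is necessary \citep{SW12} and suffices for efficient procedures \citep{Bresler15,VMLC16,KM17}. For instance, \citet{WSD19} use $O(\gamma^2e^{12\gamma}\kappa^{-4}\log|F|)$ realizations when the total interaction per site is at most $\gamma$ and the weakest bond is $\kappa$.

For partial observation, the closest works after \citet{GOT} are the following. \citet{LT11} allow any temperature. Under an additional decay assumption, they find the interactions that exceed a multiple of an oracle risk, whose bias part is at least of order $\delta_i$. \citet{Atchade11} bounds the Euclidean error of penalized pseudo-likelihood under sparsity and eigenvalue assumptions, with a term linear in $(\sum_{k\in F}\delta_k^2)^{1/2}$. Both bounds are of first order in the unobserved interactions, whereas (\ref{eq:threshold}) is of second order. \citet{LCF19} prove consistency for general random fields when the neighborhood is eventually observed in full and $|F|=o(\log n)$. \citet{BMS08} and \citet{BKMM18} handle hidden sites under structural assumptions, namely well separated hidden sites and ferromagnetism, respectively.

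Several of our tools are borrowed. The expression $\artanh(\tanh\delta_i\tanh\delta_j)$ is the classical rule for two Ising bonds in series. In another parametrization it measures the effect of a hidden covariate on exactly matched pairs \citep{GKR98,RS09}. Our point is that this limit is attained from $O(\log|F|)$ records, which are far too few for matching on the other spins. The exponential weights are those of interaction screening \citep{VMLC16}. The update rule is the exponentiated gradient method of \citet{KW97}, and multiplicative updates were applied to Ising models by \citet{KM17}. Errors of product form are typical of doubly robust odds ratio estimators \citep{TRR10}, and forecasts defined by an implicit equation appear in \citet{VTS05}.

Section \ref{sec:results} contains the definitions and the statements, and Section \ref{sec:proof} the proofs.

\section{Notation, definitions, and main results}\label{sec:results}

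Throughout, $S$ is countable and $F\subset S$ is finite, with $N=|F|\ge2$. A \emph{pairwise potential} is a symmetric function $J:S\times S\to\R$ that vanishes on the diagonal and satisfies
\[
r:=\sup_{k\in S}\sum_{l\in S}|J(k,l)|<\infty .
\]

\begin{defin}
An Ising model with potential $J$ and field $h:S\to\R$ is any random element $X$ of $\{-1,1\}^S$ such that, for all $k\in S$ and $s=\pm1$, almost surely
\begin{equation}\label{eq:ising}
\P\big(X(k)=s\mid X(l),\,l\ne k\big)=\frac{e^{sH_k}}{2\cosh H_k},
\qquad H_k=h(k)+\sum_{l\in S}J(k,l)X(l).
\end{equation}
The interaction neighborhood of $i$ is $\G(i)=\{j\in S:J(i,j)\neq0\}$.
\end{defin}

Several laws may satisfy (\ref{eq:ising}), and our results apply to each of them. The setting of \citet{GOT} is $h=0$ and $r<1$. We write $X(F)$ for the restriction of $X$ to $F$, and we observe $X_1(F),\dots,X_n(F)$, where $X_1,\dots,X_n$ are independent copies of $X$. We assume that a number $\gamma>0$ is known such that
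\begin{equation}\label{eq:width}
|h(k)|+\sum_{l\in S}|J(k,l)|\le\gamma\qquad\text{for all }k\in F.
\end{equation}

The influence of the unobserved sites is measured by the following quantities.

\begin{defin}
For $k\in F$ let
\[
\delta_k=\sum_{l\notin F}|J(k,l)|,\qquad \tau_k=\Big(\sum_{l\notin F}J(k,l)^2\Big)^{1/2}.
\]
For distinct $i,j\in F$ let
\begin{align*}
b_1(i,j)&=\artanh(\tanh\delta_i\tanh\delta_j)=\frac12\log\frac{\cosh(\delta_i+\delta_j)}{\cosh(\delta_i-\delta_j)},\\
b_2(i,j)&=\frac{\tau_i\tau_j}{1-r}\exp\left(\frac{2\max(\tau_i,\tau_j)^2}{1-r}\right)\quad\text{if }r<1,
\end{align*}
and $b_2(i,j)=\infty$ if $r\ge1$. Set $b(i,j)=\min\{b_1(i,j),b_2(i,j)\}$.
\end{defin}

We turn to the estimator. Fix distinct $i,j\in F$ and write
\[
s_m=X_m(i),\qquad t_m=X_m(j),\qquad w_m=\big(1,X_m(F\setminus\{i,j\})\big)\in\{-1,1\}^{N-1}.
\]
Let $\Pi$ be the projection of $\R$ onto $[-2\gamma,2\gamma]$, and let $\eta=2\sqrt{\log(2N)/n}$. The letter $\sigma$ always denotes a sign $\pm1$.

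\begin{defin}\label{def:est}
Start from $G_0^+=G_0^-=0\in\R^N$. For $m=1,\dots,n$, perform the following steps for both signs $\sigma$.
\begin{enumerate}
\item Define $\theta_m^\sigma\in\R^N$ by
\[
\theta_m^\sigma(l)=4\gamma\,\frac{\sinh(\eta G_{m-1}^\sigma(l))}{\sum_{l'=1}^N\cosh(\eta G_{m-1}^\sigma(l'))}.
\]
\item Let $(z_m^+,z_m^-)$ be the solution with smallest $z_m^+$ of the two equations
\begin{equation}\label{eq:fixed}
z_m^\sigma=\Pi(\theta_m^\sigma\cdot\phi_m^\sigma),\qquad\text{where }\ \phi_m^\sigma=\Big(\frac{z_m^{-\sigma}}{2\gamma},\,w_m\Big)\in[-1,1]^N .
\end{equation}
\item Set
\[
\xi_m^\sigma=\one\{s_mt_m=\sigma\}\,e^{-s_mz_m^\sigma},\qquad G_m^\sigma=G_{m-1}^\sigma+s_m\xi_m^\sigma\phi_m^\sigma .
\]
\end{enumerate}
With $T^\sigma=\sum_{m=1}^n\xi_m^\sigma$, the estimator of $J(i,j)$ is
\[
\hat J_n(i,j)=\frac12\log\frac{T^+}{T^-},
\]
with the convention $\hat J_n(i,j)=0$ if $T^+T^-=0$. Given thresholds $\kappa_j>0$, the neighborhood estimator is
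\[
\hat V_n(i)=\big\{j\in F\setminus\{i\}:|\hat J_n(i,j)|>\kappa_j/2\big\}.
\]
\end{defin}

Substituting one equation of (\ref{eq:fixed}) into the other gives a fixed point equation for a continuous map of $[-2\gamma,2\gamma]$ into itself. Hence the required solution exists. The map is piecewise affine with a bounded number of pieces, so $\hat J_n(i,j)$ is computed with $O(n|F|)$ arithmetic operations and evaluations of elementary functions. The computation does not use $\delta_k$, $\tau_k$ or $r$.

Our main result is the following, in which
\[
C_\gamma=72(1+8\gamma)^2e^{4\gamma}.
\]

\begin{theo}\label{teo:main}
Let $X$ be any Ising model satisfying (\ref{eq:width}), let $i\in F$ and $0<\epsilon\le1$. With probability at least $1-4|F|\exp(-n\epsilon^2/C_\gamma)$,
\begin{equation}\label{eq:mainest}
|\hat J_n(i,j)-J(i,j)|<b(i,j)+\epsilon\qquad\text{for all }j\in F\setminus\{i\}.
\end{equation}
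If $\kappa_j\ge2b(i,j)+2\epsilon$ for all $j\in F\setminus\{i\}$, then (\ref{eq:mainest}) implies
\[
\{j\in F\setminus\{i\}:|J(i,j)|\ge\kappa_j\}\subset\hat V_n(i)\subset\G(i)\cap F.
\]
If moreover $|J(i,j)|\ge\kappa_j$ for all $j\in\G(i)\cap F$, then
\begin{equation}\label{eq:main}
\P\big(\hat V_n(i)\ne\G(i)\cap F\big)\le4|F|\exp\left(-\frac{n\epsilon^2}{C_\gamma}\right).
\end{equation}
\end{theo}

To state the two ingredients of the proof we need the conditional law of a pair of spins. Fix distinct $i,j\in F$. Write $\omega=X(S\setminus\{i,j\})$ and $w=(1,X(F\setminus\{i,j\}))$, and let
\[
U=h(i)+\sum_{k\ne i,j}J(i,k)X(k),\qquad V=h(j)+\sum_{k\ne i,j}J(j,k)X(k).
\]
These are functions of $\omega$, and almost surely
\begin{equation}\label{eq:pair}
\P\big(X(i)=s,\,X(j)=t\mid\omega\big)=\frac{e^{J(i,j)st+Us+Vt}}{Z},
\end{equation}
where $Z=Z(\omega)$ is the normalizing sum. Indeed, by (\ref{eq:ising}) at $i$, the ratio of the left side to the exponential does not depend on $s$. By (\ref{eq:ising}) at $j$, it does not depend on $t$. Let $\Q$ be the probability measure whose density with respect to the law of $\omega$ is proportional to $1/Z$.

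\begin{defin}\label{def:adm}
A number $\beta\ge0$ is admissible for $(i,j)$ if there exist $\rho\in[-1,1]$ and $u,v\in\R^{N-1}$, with $\|u\|_1,\|v\|_1\le\gamma$, such that the residual fields $A=U-u\cdot w$ and $B=V-v\cdot w$ satisfy
\begin{equation}\label{eq:adm}
\E_\Q\cosh\big(\rho y+(1-\rho)A+\sigma(1+\rho)B\big)\le e^{2\beta}\,\E_\Q\cosh y
\end{equation}
for both signs $\sigma$ and every bounded measurable function $y$ of $\omega$.
\end{defin}

The first ingredient says that every admissible number bounds the systematic error of the estimator.

\begin{theo}\label{teo:sample}
Assume (\ref{eq:width}) and let $\beta$ be admissible for $(i,j)$. If $0<\epsilon\le1$ and $n\epsilon^2\ge C_\gamma\log(2N)$, then
\[
\P\big(|\hat J_n(i,j)-J(i,j)|\ge\beta+\epsilon\big)\le4\exp(-n\epsilon^2/C_\gamma).
\]
\end{theo}

The second ingredient provides admissible numbers.

\begin{theo}\label{teo:hidden}
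Assume (\ref{eq:width}). Then $b_1(i,j)$ is admissible for $(i,j)$. If $r<1$, so is $b_2(i,j)$.
\end{theo}

The next theorem shows that the thresholds in Theorem \ref{teo:main} cannot be lowered. We say that two Ising models \emph{conceal} an interaction $\kappa$ if $J(i,j)=0$ in one, $J(i,j)=\kappa$ in the other, and $X(F)$ has the same law in both. For every $n$, any procedure then errs with probability at least $1/2$ under one of the two.

\begin{theo}\label{teo:lower}
Let $S$ be infinite and let $i,j\in F$ be distinct.
\begin{enumerate}
\item[(a)] Let $\delta,\delta'>0$ and $0<\kappa\le2\artanh(\tanh\delta\tanh\delta')$. Then $\kappa$ is concealed by two models with $h=0$, $\delta_i\le\delta$, $\delta_j\le\delta'$ and $r\le\kappa+\delta+\delta'$.
\item[(b)] For all $r_0,c\in(0,1)$ there is $\tau_0>0$ with the following property. If $0<\tau,\tau'\le\tau_0$ and $0<\kappa\le2c\,\tau\tau'/(1-r_0)$, then $\kappa$ is concealed by two models with $h=0$, $\tau_i\le\tau$, $\tau_j\le\tau'$ and $r\le r_0$.
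\end{enumerate}
\end{theo}

The sample size also has the right order, all the way down to the threshold. Consider the Ising models on an infinite set $S$ that satisfy (\ref{eq:width}), have $\delta_k\le\delta$ for all $k\in F$, and have $|J(k,l)|\ge\kappa$ for all interacting pairs in $F$. Let $n^*$ be the smallest sample size with which some procedure returns the set of interacting pairs of $F$ with probability at least $3/4$ under each of these models.

\begin{coro}\label{cor}
Let $0\le\delta\le1$, $0<\kappa\le1$ and $\gamma\ge\kappa+\delta$. Put $\Delta=\kappa-\log\cosh(2\delta)$. If $\Delta\le0$, then $n^*=\infty$. If $\Delta>0$, then
\[
c_1\,\frac{e^{4\gamma}\log|F|}{\Delta^2}\le n^*\le c_2\,(1+\gamma)^2\,\frac{e^{4\gamma}\log|F|}{\Delta^2},
\]
where $c_1,c_2>0$ are absolute constants.
\end{coro}

We do not claim that the factor $(1+\gamma)^2$ is necessary.

\begin{rem}
Theorem \ref{teo:main} applies whenever (\ref{eq:GOT}) gives a nontrivial bound for identifying $\G(i)\cap F$. The target in \citet{GOT} is the set of sites $j$ at which a weighted difference of conditional probabilities exceeds $2\epsilon_0$. That difference is at most $|J(i,j)|$. So if the target equals $\G(i)\cap F$, all these interactions exceed $2\epsilon_0$. If (\ref{eq:GOT}) is less than one, then $n\epsilon_0>2$ and $n\delta_i<1$, whence $b(i,j)\le\delta_i<\epsilon_0/2$. Thus (\ref{eq:main}) holds with $\kappa_j=2\epsilon_0$ and $\epsilon=\min(1,\epsilon_0/2)$. Here $\delta_j$ need not be small, as happens for sites at the edge of an observation window.
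\end{rem}

\begin{rem}
Since $\tau_k^2\le r\sup_{l\notin F}|J(k,l)|$, the quantity $b_2$ is small when each single bond leaving $F$ is weak, even if $\delta_i$ and $\delta_j$ are close to $r$. No such statement holds for $r>1$. Take $M$ unobserved sites with mutual interactions $r'/M$, where $r'>1$. Their average spin converges in law to a symmetric variable $\pm m^*$ with $m^*>0$ \citep{Ellis85}. Join $i$ and $j$ to each of them with strength $\delta/M$. As $M\to\infty$, we have $\tau_i,\tau_j\to0$, while the apparent interaction between $i$ and $j$ tends to $\frac12\log\cosh(2\delta m^*)>0$.
\end{rem}

\section{Proof of the results}\label{sec:proof}

\section*{Proof of Theorem \ref{teo:main}}

If $n\epsilon^2<C_\gamma\log(2N)$, then $4N\exp(-n\epsilon^2/C_\gamma)>1$ and the probability bounds are trivial. Otherwise, Theorem \ref{teo:hidden} allows us to apply Theorem \ref{teo:sample} with $\beta=b(i,j)$. A union bound over $j$ gives (\ref{eq:mainest}).

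Suppose that (\ref{eq:mainest}) holds and that $\kappa_j\ge2b(i,j)+2\epsilon$. Then $|\hat J_n(i,j)-J(i,j)|<\kappa_j/2$. Hence $j\notin\hat V_n(i)$ if $J(i,j)=0$, and $j\in\hat V_n(i)$ if $|J(i,j)|\ge\kappa_j$. This proves the two inclusions, and (\ref{eq:main}) follows. \qed

\section*{Proof of Theorem \ref{teo:sample}}

We use the following classical inequality.

\medskip
\noindent{\bf Hoeffding's lemma} \citep{Hoeffding63}. If $|Y|\le d$, then $\log\E e^{\eta Y}\le\eta\E Y+\eta^2d^2/2$ for every real $\eta$.
\medskip

In this proof we abbreviate
\[
J=J(i,j),\qquad L=e^{2\gamma},\qquad c=1+8\gamma,\qquad a=\epsilon/3,
\]
so that $C_\gamma=72c^2L^2$ and $0\le\xi_m^\sigma\le L$. Let $\E_{m-1}$ be the conditional expectation given $X_1,\dots,X_{m-1}$, and put
\[
\mu_m^\sigma=\E_{m-1}\xi_m^\sigma,\qquad M^\sigma=\sum_{m=1}^n\mu_m^\sigma .
\]
With $\rho,u,v$ as in Definition \ref{def:adm}, define
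\[
\theta_*^\sigma=\big(2\gamma\rho,\ (1-\rho)u+\sigma(1+\rho)v\big)\in\R^N,\qquad
R_m^\sigma=s_m\xi_m^\sigma\,(\theta_*^\sigma-\theta_m^\sigma)\cdot\phi_m^\sigma .
\]
Both $\theta_*^\sigma$ and $\theta_m^\sigma$ have $\ell_1$ norm at most $4\gamma$. Therefore $|R_m^\sigma|\le8\gamma\xi_m^\sigma$.

\medskip
\emph{Conditional means.} We first prove that
\begin{equation}\label{eq:means}
\mu_m^\sigma\ge\frac1{2L}\qquad\text{and}\qquad
\E_{m-1}[\xi_m^\sigma-R_m^\sigma]\le e^{2\sigma J+2\beta}\mu_m^{-\sigma}.
\end{equation}
Fix $X_1,\dots,X_{m-1}$, and let $\omega,U,V,Z,A,B$ refer to $X_m$. The numbers $z_m^\pm$ and the vectors $\phi_m^\pm$ depend on $X_m$ only through $w_m$, so they are functions of $\omega$. By (\ref{eq:pair}), for real $z$,
\[
f_\sigma(z):=\E\big[\one\{s_mt_m=\sigma\}e^{-s_mz}\mid\omega\big]=\frac{2e^{\sigma J}}{Z}\cosh(U+\sigma V-z).
\]
By (\ref{eq:width}) we have $|U|,|V|\le\gamma-|J|$, and so $Z\le4e^{2\gamma-|J|}$. Hence $f_\sigma\ge1/(2L)$, which gives the first part of (\ref{eq:means}).

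For the second part, write $z=z_m^\sigma$, $\tilde z=\theta_m^\sigma\cdot\phi_m^\sigma$ and $z_*=\theta_*^\sigma\cdot\phi_m^\sigma$. Since $\E[s_m\xi_m^\sigma\mid\omega]=-f_\sigma'(z)$,
\[
\E[R_m^\sigma\mid\omega]=f_\sigma'(z)(\tilde z-z_*).
\]
The function $f_\sigma$ is convex, and its minimizer $U+\sigma V$ lies in $[-2\gamma,2\gamma]$. As $z=\Pi(\tilde z)$, this gives $f_\sigma'(z)(\tilde z-z)\ge0$. Consequently
\[
\E[R_m^\sigma\mid\omega]\ge f_\sigma'(z)(z-z_*)\ge f_\sigma(z)-f_\sigma(z_*),
\]
that is,
\begin{equation}\label{eq:compare}
\E[\xi_m^\sigma-R_m^\sigma\mid\omega]\le f_\sigma(z_*).
\end{equation}

Now let $y=U-\sigma V-z_m^{-\sigma}$, a bounded function of $\omega$. We have
\begin{align*}
U+\sigma V&=\rho(U-\sigma V)+(1-\rho)U+\sigma(1+\rho)V,\\
z_*&=\rho z_m^{-\sigma}+(1-\rho)\,u\cdot w_m+\sigma(1+\rho)\,v\cdot w_m .
\end{align*}
Subtracting gives $U+\sigma V-z_*=\rho y+(1-\rho)A+\sigma(1+\rho)B$. By the definition of $\Q$ and by (\ref{eq:adm}),
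\begin{align*}
\E_{m-1}f_\sigma(z_*)&=2e^{\sigma J}\,\E[1/Z]\;\E_\Q\cosh\big(\rho y+(1-\rho)A+\sigma(1+\rho)B\big)\\
&\le2e^{\sigma J+2\beta}\,\E[1/Z]\;\E_\Q\cosh y\\
&=e^{2\sigma J+2\beta}\,\E_{m-1}f_{-\sigma}(z_m^{-\sigma})=e^{2\sigma J+2\beta}\mu_m^{-\sigma}.
\end{align*}
Together with (\ref{eq:compare}), this proves (\ref{eq:means}).

\medskip
\emph{The sum of the $R_m^\sigma$.} This step is the usual analysis of exponentiated gradient updates, and it holds for every sample. Let $\mathbf e$ range over the $2N$ signed coordinate vectors of $\R^N$, and put
\[
\Phi_m=\frac1{2N}\sum_{\mathbf e}\exp(\eta\,\mathbf e\cdot G_m^\sigma),\qquad g_m=G_m^\sigma-G_{m-1}^\sigma=s_m\xi_m^\sigma\phi_m^\sigma .
\]
Under the probability weights proportional to $\exp(\eta\,\mathbf e\cdot G_{m-1}^\sigma)$, the vector $\mathbf e$ has mean $\theta_m^\sigma/(4\gamma)$. Also $|\mathbf e\cdot g_m|\le\xi_m^\sigma$. Hoeffding's lemma and the bound $\xi_m^\sigma\le L$ give
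\[
\log\frac{\Phi_m}{\Phi_{m-1}}\le\frac{\eta}{4\gamma}\,\theta_m^\sigma\cdot g_m+\frac{\eta^2L}{2}\,\xi_m^\sigma .
\]
On the other hand, $\Phi_0=1$ and
\[
\log\Phi_n\ge\eta\|G_n^\sigma\|_\infty-\log(2N)\ge\frac{\eta}{4\gamma}\,\theta_*^\sigma\cdot G_n^\sigma-\log(2N).
\]
We sum over $m$ and use $\log(2N)=n\eta^2/4$, together with $n\le2LM^\sigma$ from (\ref{eq:means}). This yields
\[
\sum_{m=1}^nR_m^\sigma\le\gamma\eta n+2\gamma\eta LT^\sigma\le2\gamma\eta L\,(M^\sigma+T^\sigma).
\]
The assumption on $n$ says that $\eta\le2\epsilon/(\sqrt{72}\,cL)$. Since $8\gamma\le c$, we get $2\gamma\eta L\le\epsilon/(2\sqrt{72})\le a/4$. Hence
\begin{equation}\label{eq:regret}
\sum_{m=1}^nR_m^\sigma\le\frac a4\,(M^\sigma+T^\sigma).
\end{equation}

\medskip
\emph{Fluctuations.} We use an exponential supermartingale, as in \citet{Freedman75}. Let $Y_m$ be a function of $X_1,\dots,X_m$ with $|Y_m|\le c\,\xi_m^\sigma$, and let $\lambda=a/(2c^2L)$. Then $|\lambda Y_m|\le1$ and $\E_{m-1}Y_m^2\le c^2L\mu_m^\sigma$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
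\[
\E_{m-1}e^{\lambda Y_m}\le\exp\big(\lambda\E_{m-1}Y_m+\lambda a\mu_m^\sigma/2\big).
\]
Put $W=\sum_{m=1}^n(Y_m-\E_{m-1}Y_m)$. It follows that $\exp(\lambda W-\lambda aM^\sigma/2)$ has mean at most one. On the event $\{W\ge aM^\sigma\}$, its logarithm is at least
\[
\frac{\lambda aM^\sigma}2\ge\frac{na^2}{8c^2L^2}=\frac{n\epsilon^2}{C_\gamma}.
\]
By Markov's inequality,
\begin{equation}\label{eq:conc}
\P(W\ge aM^\sigma)\le\exp(-n\epsilon^2/C_\gamma).
\end{equation}

\medskip
\emph{Conclusion.} Apply (\ref{eq:conc}) to $Y_m=-\xi_m^\sigma$ and to $Y_m=\xi_m^\sigma-R_m^\sigma$, for both signs, and use (\ref{eq:means}). Outside an event of probability at most $4\exp(-n\epsilon^2/C_\gamma)$, we obtain for both signs
\[
T^\sigma\ge(1-a)M^\sigma>0,\qquad
T^\sigma-\sum_{m=1}^nR_m^\sigma\le e^{2\sigma J+2\beta}M^{-\sigma}+aM^\sigma .
\]
Insert (\ref{eq:regret}) in the second inequality, multiply by $1-a$, and use the first inequality for both signs. The result is
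\[
(1-a)T^\sigma\le e^{2\sigma J+2\beta}T^{-\sigma}+\frac{3a}2T^\sigma,
\]
or equivalently
\[
\Big(1-\frac{5\epsilon}6\Big)T^\sigma\le e^{2\sigma J+2\beta}T^{-\sigma}.
\]
For $0<\epsilon\le1$, convexity gives $e^{-2\epsilon}\le1-(1-e^{-2})\epsilon<1-5\epsilon/6$. Taking logarithms, we find $\sigma(\hat J_n(i,j)-J)<\beta+\epsilon$ for both signs, as required. \qed

\section*{Proof of Theorem \ref{teo:hidden}}

\emph{Admissibility of $b_1$.} Take
\begin{equation}\label{eq:uv}
u=\big(h(i),(J(i,k))_{k\in F\setminus\{i,j\}}\big),\qquad v=\big(h(j),(J(j,k))_{k\in F\setminus\{i,j\}}\big).
\end{equation}
Then $\|u\|_1\le\gamma-\delta_i$ and $\|v\|_1\le\gamma-\delta_j$. The residual fields are
\[
A=\sum_{k\notin F}J(i,k)X(k),\qquad B=\sum_{k\notin F}J(j,k)X(k),
\]
so $|A|\le\delta_i$ and $|B|\le\delta_j$. Put $d_\pm=\delta_i\pm\delta_j$. Since $|d_-|\le d_+$, we can choose $\rho\in[-1,1]$ with
\[
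\rho\tanh d_+=\tanh d_- .
\]
Convexity of the exponential gives $e^{\pm\rho x}\le\cosh x\pm\rho\sinh x$ for all real $x$. Multiply these two inequalities by $e^{\pm d_+}/2$ and add them. We get
\begin{align*}
\cosh(\rho x+d_+)&\le\cosh d_+\,\big(\cosh x+\tanh d_-\sinh x\big)\\
&=\frac{\cosh d_+}{\cosh d_-}\cosh(x+d_-)=e^{2b_1(i,j)}\cosh(x+d_-).
\end{align*}
With $x=y-d_-$, this reads
\begin{equation}\label{eq:pointwise}
\cosh(\rho y+d)\le e^{2b_1(i,j)}\cosh y\qquad\text{for all }y\in\R,
\end{equation}
where $d$ has the value
\[
d_0=d_+-\rho d_-=(1-\rho)\delta_i+(1+\rho)\delta_j .
\]
Changing $y$ into $-y$ gives (\ref{eq:pointwise}) for $d=-d_0$. By convexity in $d$, it then holds whenever $|d|\le d_0$. Since $|(1-\rho)A+\sigma(1+\rho)B|\le d_0$, inequality (\ref{eq:adm}) follows with $\beta=b_1(i,j)$.

\medskip
\emph{Admissibility of $b_2$.} We need the following consequence of Dobrushin's condition.

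\medskip
\noindent{\bf Covariance estimate} (\citealp{Follmer82}; see also \citealp{Kunsch82} and \citealp[Chapter 8]{Georgii88}). For an Ising model with $r<1$ and an arbitrary field,
\[
|\mathrm{Cov}(X(k),X(l))|\le D(k,l),\qquad D=\sum_{m\ge0}|J|^m,
\]
where $|J|$ is the matrix with entries $|J(k,l)|$.
\medskip

This is the general estimate applied to two single spins, using that the Dobrushin coefficients of (\ref{eq:ising}) are at most $|J(k,l)|$. The matrix $D$ is symmetric, with row sums at most $1/(1-r)$. Hence, if $Y=\sum_ka_kX(k)$ with $\sum_k|a_k|<\infty$,
\begin{equation}\label{eq:var}
\mathrm{Var}(Y)\le\sum_{k,l}\frac{a_k^2+a_l^2}2D(k,l)\le\frac{\|a\|_2^2}{1-r}.
\end{equation}

We transfer this bound to $\Q$. Multiply the law of $X$ by the bounded function
\[
\exp\big(-J(i,j)X(i)X(j)-UX(i)-VX(j)\big)
\]
and normalize. By Bayes' formula, the new law satisfies (\ref{eq:ising}) with all interactions and fields at $i$ and $j$ set to zero. By (\ref{eq:pair}), its marginal on $\omega$ is $\Q$. Suppose now that $a$ is supported outside $F$. A further multiplication by $e^{\alpha Y}$, with $\alpha\in\R$, changes only the field. So (\ref{eq:var}) bounds the second derivative of $\alpha\mapsto\log\E_\Q e^{\alpha Y}$ at every $\alpha$. Integrating twice gives
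\begin{equation}\label{eq:subg}
\E_\Q\cosh(Y-\E_\Q Y)\le\exp\left(\frac{\|a\|_2^2}{2(1-r)}\right).
\end{equation}

We also need an elementary inequality. If $0\le\rho<1$ and $\lambda=(1-\rho)/(1+\rho)$, then
\begin{equation}\label{eq:cosh2}
\cosh\big(\rho y+(1-\rho)x\big)\le\cosh y+\lambda(\cosh x-1)\qquad\text{for all }x,y\in\R.
\end{equation}
To prove it, let $p\ge2$ be even and $q=p/(p-1)$. As $0<q-1\le1$, Jensen's inequality gives
\[
\rho^q+\big((1-\rho)\lambda^{-1/p}\big)^q=\rho\,\rho^{q-1}+(1-\rho)(1+\rho)^{q-1}\le\big(\rho^2+1-\rho^2\big)^{q-1}=1 .
\]
By H\"older's inequality, $(\rho y+(1-\rho)x)^p\le y^p+\lambda x^p$. Dividing by $p!$ and summing over even $p\ge2$ gives (\ref{eq:cosh2}).

If $\tau_i\tau_j=0$, then $b_2(i,j)=b_1(i,j)=0$ and there is nothing to prove. Suppose next that $0<\tau_j\le\tau_i$. Modify (\ref{eq:uv}) by adding $\E_\Q\sum_{k\notin F}J(i,k)X(k)$ to the first coordinate of $u$, and likewise for $v$. The added terms are at most $\delta_i$ and $\delta_j$ in absolute value, so still $\|u\|_1,\|v\|_1\le\gamma$. The residual fields $A$ and $B$ are now centered under $\Q$.

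Choose $\lambda=\tau_j/\tau_i$ and $\rho=(1-\lambda)/(1+\lambda)$. Then $\lambda=(1-\rho)/(1+\rho)$ and
\[
(1-\rho)A+\sigma(1+\rho)B=(1-\rho)(A+\sigma B/\lambda).
\]
The variable $A+\sigma B/\lambda$ is a centered linear function of the unobserved spins, and its coefficients have Euclidean norm at most $\tau_i+\tau_j/\lambda=2\tau_i$. Put $\zeta=2\tau_i^2/(1-r)$. By (\ref{eq:cosh2}) and (\ref{eq:subg}), the left side of (\ref{eq:adm}) is at most
\[
\E_\Q\cosh y+\lambda(e^\zeta-1)\le(1+\lambda\zeta e^\zeta)\,\E_\Q\cosh y\le e^{2b_2(i,j)}\,\E_\Q\cosh y .
\]
Here we used $\cosh y\ge1$ and $\lambda\zeta e^\zeta=2b_2(i,j)$.

Finally, suppose that $0<\tau_i<\tau_j$. The same argument gives (\ref{eq:adm}) with $A$ and $B$ exchanged, for some $\rho'\in[0,1)$. With $\rho=-\rho'$,
\[
\rho y+(1-\rho)A+\sigma(1+\rho)B=\sigma\big[\rho'(-\sigma y)+(1-\rho')B+\sigma(1+\rho')A\big].
\]
Since $\cosh$ is even, (\ref{eq:adm}) follows in this case too. \qed

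\section*{Proof of Theorem \ref{teo:lower}}

In the models below, all interactions that are not mentioned are zero.

\medskip
(a) Decreasing $\delta'$ if necessary, we may assume that $\tanh(\kappa/2)=\tanh\delta\tanh\delta'$. Fix a site $o\notin F$. The first model has $J(i,o)=\delta$ and $J(j,o)=\delta'$. The second has $J(i,o)=\delta$, $J(j,o)=-\delta'$ and $J(i,j)=\kappa$. Summing over the spin at $o$ produces, as a function of the spins $s,t$ at $i,j$, the factor
\begin{equation}\label{eq:series}
2\cosh(\delta s\pm\delta't)\ \propto\ 1\pm st\tanh\delta\tanh\delta'\ \propto\ e^{\pm st\artanh(\tanh\delta\tanh\delta')}.
\end{equation}
So in both models the law of $(X(i),X(j))$ is proportional to $e^{\kappa st/2}$. The other spins of $F$ are uniform and independent of everything else.

\medskip
(b) Choose $r'\in(0,r_0)$ with $1/(1-r')>c/(1-r_0)$. Consider the Ising model on a set $\Lambda\subset S\setminus F$ of $M$ sites, with all mutual interactions equal to $r'/M$. For this model let
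\[
Y=M^{-1/2}\sum_{k\in\Lambda}X(k),\qquad\psi(\alpha)=\log\E e^{\alpha Y}.
\]
The function $\psi$ is smooth and even. If $\E_0$ refers to independent uniform spins, then
\[
\psi''(0)=\frac{\E_0[Y^2e^{r'Y^2/2}]}{\E_0[e^{r'Y^2/2}]}\longrightarrow\frac1{1-r'}\qquad\text{as }M\to\infty .
\]
This follows from the central limit theorem. The integrands are uniformly integrable because $\P_0(|Y|>y)\le2e^{-y^2/2}$ and $r'<1$.

Fix $M$ with $\psi''(0)>c/(1-r_0)$. Then choose $\tau_0$ so small that $\psi''\ge c/(1-r_0)$ on $[0,2\tau_0]$ and
\begin{equation}\label{eq:tau0}
r'+2\tau_0\le r_0,\qquad\tau_0\sqrt M+\frac{2\tau_0^2}{1-r_0}\le r_0 .
\end{equation}
For $\tau,\tau',\kappa$ as in the statement,
\[
K:=\frac{\psi(\tau+\tau')-\psi(\tau-\tau')}2\ge\frac{c}{2(1-r_0)}\int_{|\tau-\tau'|}^{\tau+\tau'}\alpha\,d\alpha=\frac{c\,\tau\tau'}{1-r_0}\ge\frac\kappa2 .
\]
Decreasing $\tau'$ if necessary, we may assume that $K=\kappa/2$.

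In both models, keep the interactions inside $\Lambda$ and set $J(i,k)=\tau/\sqrt M$ for $k\in\Lambda$. In the first model set $J(j,k)=\tau'/\sqrt M$ for $k\in\Lambda$. In the second set $J(j,k)=-\tau'/\sqrt M$ for $k\in\Lambda$, and $J(i,j)=\kappa$. Then $\tau_i=\tau$ and $\tau_j=\tau'$, and (\ref{eq:tau0}) gives $r\le r_0$. Summing over the spins of $\Lambda$ produces a factor proportional to $\exp\psi(\tau s\pm\tau't)$, hence to $e^{\pm Kst}$. As in (a), the two laws of $X(F)$ coincide. \qed

\section*{Proof of Corollary \ref{cor}}

Put $b=\artanh(\tanh^2\delta)=\frac12\log\cosh(2\delta)$, so that $\Delta=\kappa-2b$. If $\Delta\le0$, the two models built for Theorem \ref{teo:lower}(a) with $\delta'=\delta$ belong to the class under consideration. Hence $n^*=\infty$.

Let $\Delta>0$. Every model of the class has $b(i,j)\le b$ for all pairs. Apply Theorem \ref{teo:main} at each $i\in F$, with $\kappa_j=\kappa$ and $\epsilon=\Delta/2$. All the neighborhoods are correct outside an event of probability at most $4N^2\exp(-n\Delta^2/(4C_\gamma))$. This is at most $1/4$ when $n\ge4C_\gamma\Delta^{-2}\log(16N^2)$, which proves the upper bound.

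For the lower bound we use the standard second moment comparison with a mixture. Choose $M=\lfloor N/2\rfloor$ disjoint pairs in $F$ and give each pair its own unobserved site. Let $g=\gamma-\kappa-\delta\ge0$. Each pair is of one of two types.
\begin{itemize}
\item Type $0$: the two sites do not interact, their interactions with the unobserved site are $\delta$ and $\delta$, and both have field $g+\Delta$.
\item Type $1$: the two sites have interaction $\kappa$, their interactions with the unobserved site are $\delta$ and $-\delta$, and both have field $g$.
\end{itemize}
All other interactions and fields vanish. Since $\Delta\le\kappa$, both types satisfy (\ref{eq:width}). By (\ref{eq:series}), the laws of a pair of each type are
\[
p_0(s,t)\propto e^{bst+(g+\Delta)(s+t)},\qquad p_1(s,t)\propto e^{(b+\Delta)st+g(s+t)} .
\]
Thus $p_1/p_0$ is proportional to
\[
e^{\Delta(1-s)(1-t)}=1+(e^{4\Delta}-1)\one\{s=t=-1\},
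\]
a function whose mean under $p_0$ is at least one. Moreover, $p_0(-1,-1)\le e^{-4(g+\Delta)}$. Since $\Delta,\kappa,\delta\le1$, we obtain
\[
\chi:=\mathrm{Var}_{p_0}(p_1/p_0)\le e^{-4(g+\Delta)}(e^{4\Delta}-1)^2=4e^{-4g}\sinh^2(2\Delta)\le64\,e^{8-4\gamma}\Delta^2 .
\]

Let $P_0$ be the law of the sample when all pairs are of type $0$. Let $P_l$ be its law when only the $l$-th pair is of type $1$, and let $\bar P$ be the average of $P_1,\dots,P_M$. Under $P_0$ the likelihood ratios $dP_l/dP_0$ are independent, with mean one and variance $(1+\chi)^n-1$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\[
4\big(P_0(E)-\bar P(E)\big)^2\le\mathrm{Var}_{P_0}\Big(\frac{d\bar P}{dP_0}\Big)=\frac{(1+\chi)^n-1}M .
\]
Suppose that a procedure succeeds with probability at least $3/4$ on the whole class. Let $E$ be the event that it reports no interacting pair; any randomization of the procedure may be included in the sample. Then $P_0(E)\ge3/4$ and $\bar P(E)\le1/4$, so the left side is at least one. Hence $n\chi\ge\log(1+M)\ge\frac12\log N$, and
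\[
n\ge\frac{e^{4\gamma}\log N}{128\,e^8\Delta^2}.
\]
This is the lower bound. \qed

\begin{thebibliography}{99}

\bibitem[Atchad\'e(2011)]{Atchade11}
Y.~F. Atchad\'e. Estimation of network structures from partially observed Markov random fields. arXiv:1108.2835, 2011.

\bibitem[Bresler(2015)]{Bresler15}
G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{Proc. STOC}, 2015. arXiv:1411.6156.

\bibitem[Bresler et~al.(2018)]{BKMM18}
G.~Bresler, F.~Koehler, A.~Moitra and E.~Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.

\bibitem[Bresler et~al.(2008)]{BMS08}
G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. In \emph{Proc. APPROX--RANDOM}, 2008. arXiv:0712.1402.

\bibitem[Ellis(1985)]{Ellis85}
R.~S. Ellis. \emph{Entropy, Large Deviations, and Statistical Mechanics}. Springer, 1985.

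\bibitem[F\"ollmer(1982)]{Follmer82}
H.~F\"ollmer. A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.}, 46:387--395, 1982.

\bibitem[Freedman(1975)]{Freedman75}
D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem[Galves et~al.(2015)]{GOT}
A.~Galves, E.~Orlandi and D.~Y. Takahashi. Identifying interacting pairs of sites in Ising models on a countable set. \emph{Braz. J. Probab. Stat.}, 29:443--459, 2015. arXiv:1006.0272.

\bibitem[Gastwirth et~al.(1998)]{GKR98}
J.~L. Gastwirth, A.~M. Krieger and P.~R. Rosenbaum. Dual and simultaneous sensitivity analysis for matched pairs. \emph{Biometrika}, 85:907--920, 1998.

\bibitem[Georgii(1988)]{Georgii88}
H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, 1988.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

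\bibitem[Kivinen and Warmuth(1997)]{KW97}
J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132:1--63, 1997.

\bibitem[Klivans and Meka(2017)]{KM17}
A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{Proc. FOCS}, 2017. arXiv:1706.06274.

\bibitem[K\"unsch(1982)]{Kunsch82}
H.~K\"unsch. Decay of correlations under Dobrushin's uniqueness condition and its applications. \emph{Comm. Math. Phys.}, 84:207--222, 1982.

\bibitem[Leonardi et~al.(2019)]{LCF19}
F.~Leonardi, R.~R.~S. Carvalho and I.~M. Frondana. Structure recovery for partially observed discrete Markov random fields on graphs under not necessarily positive distributions. arXiv:1911.12198, 2019.

\bibitem[Lerasle and Takahashi(2011)]{LT11}
M.~Lerasle and D.~Y. Takahashi. An oracle approach for interaction neighborhood estimation in random fields. \emph{Electron. J. Stat.}, 5:534--571, 2011. arXiv:1010.4783.

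\bibitem[Rosenbaum and Silber(2009)]{RS09}
P.~R. Rosenbaum and J.~H. Silber. Amplification of sensitivity analysis in matched observational studies. \emph{J. Amer. Statist. Assoc.}, 104:1398--1405, 2009.

\bibitem[Santhanam and Wainwright(2012)]{SW12}
N.~P. Santhanam and M.~J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory}, 58:4117--4134, 2012.

\bibitem[Schneidman et~al.(2006)]{Schneidman06}
E.~Schneidman, M.~J. Berry, R.~Segev and W.~Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. \emph{Nature}, 440:1007--1012, 2006.

\bibitem[Tchetgen~Tchetgen et~al.(2010)]{TRR10}
E.~J. Tchetgen~Tchetgen, J.~M. Robins and A.~Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, 97:171--180, 2010.

\bibitem[Vovk et~al.(2005)]{VTS05}
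V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. In \emph{Proc. AISTATS}, 2005.

\bibitem[Vuffray et~al.(2016)]{VMLC16}
M.~Vuffray, S.~Misra, A.~Y. Lokhov and M.~Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{Proc. NIPS}, 2016. arXiv:1605.07252.

\bibitem[Wu et~al.(2019)]{WSD19}
S.~Wu, S.~Sanghavi and A.~G. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In \emph{Proc. NeurIPS}, 2019. arXiv:1810.11905.

\end{thebibliography}

\end{document}
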